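# How Far Does Trust Reach? A Limit Shape and a Capacity Law for Peer-Verified Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milionis, Ernstberger, Bonneau, Kominers and Roughgarden showed that a source able to enlarge its measured distances is identifiable inside the convex hull of its observers. They take the observers' locations as known. We study networks in which all but a few observers, the *anchors*, must prove their own locations in the same way. Devices form a planar Poisson process of intensity $n$ and measure distances up to range $r$.

The largest set of devices that can verify one another has a deterministic limit shape. It is bounded by inward circular arcs of radius $nr^3/\kappa$, where $\kappa$ is a universal constant. Verification therefore begins at $r\asymp n^{-1/3}$, whereas honest devices can be located at $r\asymp\sqrt{\log n/n}$. The transition is discontinuous. If a device has $\Delta\to\infty$ neighbors on average, then $m$ optimally placed anchors support
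$$(1+o(1))\,\frac{\Delta^3}{\pi^3\kappa^2}\Big(m\cot\frac\pi m-\frac{(m-2)\pi}{2}\Big)$$
devices. Resisting delays coordinated among all devices costs at most a factor $O((\log n)^{1/3})$ in range.

## 1 Introduction

### 1.1 Anchors, devices, and unverified observers

In the location model of Milionis et al. [MEBKR25], observers measure their distances to a source. The source can lengthen these distances by delaying its replies, but cannot shorten them. The resulting design rule is to surround the source with observers.

In a decentralized physical infrastructure network (DePIN), the observers are usually other participants within radio range. Their locations are also claims, so they too must be surrounded, and so must their observers. Only the few nodes whose locations the designer trusts are exempt. We ask:

1. Which devices can verify one another, and what replaces the convex hull?
2. How many devices can $m$ trusted nodes support?
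3. How much is lost if the devices coordinate their delays?

The obstruction lies at the rim of the network. A device on the rim is surrounded only if the rim is concave there. Heuristically, with $\Delta$ neighbors to choose from, each hop of length $r$ turns by an angle of order $1/\Delta$. The rim then has curvature of order $1/(\Delta r)$, and only a trusted node can turn it back. We prove a sharp form of this picture.

### 1.2 Our contributions

Our structural results are as follows.

- We define the *taut hull* $H_\rho(A)$ of an anchor set $A$. It is bounded by at most $|A|$ arcs of radius $\rho$, and it fills out the convex hull as $\rho\to\infty$.
- We show that the verifiable region is asymptotically $H_\rho(A)$ with $\rho=nr^3/\kappa$ (Theorems 5 and 7).
- When $nr^3\ge C\log n$, locations are identifiable even if every device misreports and delays at once (Theorem 8).

There are two consequences for deployment.

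- Coverage collapses abruptly. For anchors at the corners of a unit equilateral triangle, no device is verifiable when $nr^3$ is below $\kappa$. Above $\kappa$, more than 37% of the devices in the triangle are (Proposition 9).
- The capacity of $m$ anchors has order $m^2\Delta^3$, and a regular polygon is an asymptotically optimal placement (Theorem 10).

As in [MEBKR25], identifiability is exact, so a small undetectable lie counts as a failure. The number of anchors is fixed in our limits. We prove $0<\kappa\le3$ but do not determine $\kappa$.

### 1.3 Related work

The convex hull test for one source goes back to Čapkun and Hubaux [CH06], who also gave a multi-hop protocol. Its interpretation as source identifiability is from [MEBKR25]. With honest measurements, three anchors localize a random network at range $O(\sqrt{\log n/n})$; see [STZY13] and the references there.

The condition that every sensor lie in the hull of its neighbors appears in two localization methods. The algorithm of Khan, Kar and Moura [KKM09] assumes it. They estimate its probability for a single sensor in a Poisson field, where large $\Delta$ suffices. Tseng [Tse07] shows that it is necessary for exactness of the second-order cone relaxation. To our knowledge, the threshold for satisfying it simultaneously with a fixed set of anchors was not known, even in order of magnitude.

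Related deletion rules have been studied for loss of tension in infinite lattices and membranes [CRV01, MRV02] and for force-balance percolation [JS10], where a discontinuous transition was observed numerically.

Calder and Smart [CS20] found the limit shape of convex hull peeling. We borrow their strategy of combining a shear-invariant local problem with a comparison argument. Their process removes every point, whereas ours has a range constraint and can stop. The exponent $1/3$ also governs longest convex chains [AB09]. Our law of large numbers uses subadditivity in distribution, in the spirit of Hammersley [Ham74]. The taut hull resembles the $\alpha$-hull [EKS83], but has no convex corners away from the anchors. Section 4 uses Maxwell's lifting and Connelly's energy argument for spider webs [Con82].

## 2 Setting

### 2.1 The basic model

1. The designer places a finite set $A\subset\mathbb R^2$ of *anchors*, which are honest and have known locations.
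2. Nature places *devices* according to a Poisson process $X$ of intensity $n$ on the plane.
3. Two nodes (anchors or devices) at distance at most $r$ are *neighbors*, and the segment between them is a *link*. The mean degree is $\Delta=\pi nr^2$.
4. A device claims a location, and other nodes measure their distances to it. It may enlarge any of these distances or stay silent.

The following is the pointwise form of the convex hull criterion of [MEBKR25].

**Lemma 1.** *Let $P$ be a finite set and $v$ a point. Some $z\ne v$ satisfies $|z-p|\le|v-p|$ for all $p\in P$ if and only if $v\notin\operatorname{conv}P$.*

*Proof.* If $v=\sum\lambda_pp$ is a convex combination, then $\sum\lambda_p(|z-p|^2-|v-p|^2)=|z-v|^2$, so no such $z$ exists. Otherwise take the point of $\operatorname{conv}P$ nearest to $v$, or any $z\ne v$ if $P$ is empty. ∎

A device at such a $z$ can reproduce the signals of a device at $v$. In the notation of [MEBKR25], $L_z\cap L_v\ne\emptyset$. We want every admitted device to be identifiable, and we accept only anchors and admitted devices as observers.

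**Definition (Core).** A finite set $W\subset X$ is *admissible* if every $v\in W$ lies in the convex hull of its neighbors in $W\cup A$. The *core* is the largest admissible set.

The core exists because admissible sets are closed under unions and lie in $\operatorname{conv}A$. It is found by starting from $X\cap\operatorname{conv}A$ and repeatedly deleting devices that violate the condition.

There is a simple associated mechanism. Compute the core of the claimed locations, and pay 1 to each member whose measured distances to its admitted neighbors agree with the claims. Suppose the other nodes are truthful. By Lemma 1, a core device earns 1 by being truthful and 0 by claiming any other location.

Except in Section 4, we fix $t>0$, set $n=t/r^3$ and let $r\to0$. "Whp" means with probability tending to one. We use the following standard consequence of the $\varepsilon$-net theorem for triangles [HW87].

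**Fact (No holes).** *Suppose a homogeneous Poisson process has $N\to\infty$ expected points in a rectangle. Whp, every convex subset of the rectangle with at least $C_0\log N$ expected points has a point in its interior. Here $C_0$ is absolute.*

### 2.2 The taut hull

**Definition (Taut hull).** A compact set $K\supseteq A$ is *$\rho$-taut* if, whenever $x\in K\setminus A$ locally minimizes the distance to a point $o$ over $K$, we have $|x-o|\le\rho$. The *taut hull* $H_\rho(A)$ is the largest $\rho$-taut set.

In words, a disc of radius greater than $\rho$ can touch $K$ from outside, even locally, only at an anchor.

Call a compact $K\supseteq A$ *braced* if every $z\in K\setminus A$ lies in $\operatorname{conv}((K\cap B)\setminus\{z\})$ for every open disc $B$ about $z$. The *web* is the union of $A$ with all links between anchors or core devices. It is braced. The next two lemmas are proved in Appendix A.

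**Lemma 2.**

*(a) Every $\rho$-taut set is braced, and every braced set lies in $\operatorname{conv}A$.*

*(b) If a compact $K\supseteq A$ is not $\rho$-taut, a strict local minimum witnesses this.*

*(c) The set $H_\rho(A)$ exists.*

*(d) If $K$ is braced and $B$ is an open disc without anchors, every component of $B\setminus K$ is convex.*

**Lemma 3 (Structure).** *The set $K=H_\rho(A)$ contains a family of at most $|A|$ arcs of radius $\rho$, its* sides*, with the following properties.*

*(a) Each side joins two distinct anchors and is at most a semicircle.*

*(b) Near any $x\in K\setminus A$, the complement of $K$ is the union of the open discs of the sides through $x$.*

*(c) Oriented with their discs on the right, the sides form cycles whose signed areas sum to the area of $K$.*

### 2.3 Example: a ring of anchors

Center $m\ge3$ discs of radius $\rho$ at the vertices of a regular $m$-gon of side $2\rho$, and put anchors at the $m$ tangency points. The anchors form a regular $m$-gon of side $2\rho\cos(\pi/m)$. The closed region enclosed by the discs is $\rho$-taut. Subtracting $m$ sectors from the polygon of centers shows that its area is $a_m\rho^2$, where
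$$a_m=m\cot\frac\pi m-\frac{(m-2)\pi}2 .$$

## 3 Main results

We first quantify how fast a convex path along links must turn. Such a path may switch links where they cross, as well as at devices.

Fix Cartesian coordinates. A *$w$-rail* on a point set $S$ is a convex function on a compact interval whose graph consists of finitely many segments of the following kind. Each lies on a *carrier*, which is a segment between two points of $S$ whose abscissas differ by at most $w$. Statements about derivatives refer to points where they exist.

**Lemma 4 (Critical curvature).** *There is a universal $\kappa\in(0,3]$ such that the following hold with $\rho=t/\kappa$.*

*(a) Fix $\varepsilon,M>0$. Whp, every $r$-rail $g$ on $X$ with graph in $[-M,M]^2$ and slopes in $[-M,M]$ satisfies*
$$g'(y)-g'(x)\ge (y-x)/\rho-\varepsilon\qquad\text{for all }x<y.$$

*(b) Fix $c>1/\rho$, $\sigma\in\mathbb R$ and $\ell,\varepsilon>0$. Whp there is an $r$-rail $g$ on $X\cup\{0\}$ with domain $[0,\ell]$, with $g(0)=0$, and with $|g'(x)-\sigma-cx|\le\varepsilon$ throughout. Only its first carrier uses the origin. Every carrier endpoint lies on the graph or has abscissa at least $r$.*

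The proof is in Appendix A.3. For the rest of this section, $\rho=t/\kappa$. The negative result comes first.

**Theorem 5 (Impossibility outside the taut hull).** *For every finite $A$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds whp. For every finite anchor set $A'$ within Hausdorff distance $\delta$ of $A$, even one chosen after seeing $X$, the core for $A'$ lies within distance $\varepsilon$ of $H_\rho(A)$.*

*Proof.* Suppose not, and fix a dense sequence of rotations of the coordinate axes. For each $j$ we can choose $r_j<1/j$ and a realization of $X$ such that:

- Lemma 4(a) holds with error $1/j$ and $M=j$ in the first $j$ coordinate systems;
- the conclusion fails for some $A_j$ within distance $1/j$ of $A$.

Along a subsequence, the webs $K_j$ converge in Hausdorff distance to a compact $K\supseteq A$ that is not contained in $H_\rho(A)$. So $K$ is not $\rho$-taut. By Lemma 2(b), the distance to some $o$ has a strict local minimum on $K$ at some $x\notin A$, with $|x-o|>\rho$.

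Choose an open disc $B$ about $x$ such that $\bar B$ misses $A$ and $x$ is the unique minimizer on $K\cap\bar B$. Minimizers $x_j$ on $K_j\cap\bar B$ converge to $x$. For large $j$, neither $A_j$ nor any link at $A_j$ meets $B$.

Let $D_j$ be the open disc about $o$ with $x_j$ on its boundary. Then $B\cap D_j$ lies in a component $F_j$ of $B\setminus K_j$, which is convex by Lemma 2(d). Since $x_j\notin F_j$, this component lies on one side of the tangent to $D_j$ at $x_j$.

Use one of our coordinate systems in which $o$ is almost vertically above $x$. Let $\xi_j$ be the abscissa of $x_j$. Write the lower boundary of $D_j$ and its tangent at $x_j$ as functions $f_j$ and $\tau_j$. Since $|x-o|>\rho$, there are $\ell,\zeta>0$, independent of large $j$, with two properties on $[\xi_j-2\ell,\xi_j+2\ell]$: we have $f_j''\le1/\rho-\zeta$, and the region between $\tau_j$ and $f_j$ lies in $B$.

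Over this interval, the lower boundary of $F_j$ is a convex function $g_j$ with $\tau_j\le g_j\le f_j$. Its graph lies in $K_j$, so it is an $r_j$-rail on $X$. Its slopes on $[\xi_j-\ell,\xi_j+\ell]$ are bounded uniformly in $j$, and it is tangent to $\tau_j$ at $\xi_j$. Integrating Lemma 4(a) gives
$$\frac{\ell^2}{2\rho}-\frac{\ell}{j}\le(g_j-\tau_j)(\xi_j+\ell)\le(f_j-\tau_j)(\xi_j+\ell)\le\Big(\frac1\rho-\zeta\Big)\frac{\ell^2}2 .$$
This is false for large $j$. ∎

For the converse, we enclose each side by a slightly flatter path of links.

**Lemma 6.** *Let $\alpha$ be an arc of radius $\rho'<\rho$ that joins anchors $a,b$ and is at most a semicircle. Let $S$ be the open region between $\alpha$ and its chord. There is $\eta>0$ such that whp some convex polygonal arc $\gamma\subset S\cup\{a,b\}$ joins $a$ to $b$ and consists of pieces of links. These links have length at most $(1-\eta/2)r$ and endpoints in $(X\cap S)\cup\{a,b\}$.*

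*Proof.* Choose $\rho'<\rho_1<\rho_2<\rho$, and let $\beta$ be the arc of radius $\rho_1$ from $a$ to $b$ through $S$. Choose $\eta<1/10$ such that $(1-\eta)^3\rho>\rho_2$ and $\beta$ meets both $\alpha$ and the chord at angles exceeding $10\eta$.

Divide $\beta$ into equal pieces with short chords of length $\lambda$. Replace each piece by the parabola through its ends that has second derivative $1/\rho_2$ over its chord and bulges the same way. As $\lambda\to0$, consecutive chords turn by $(1+o(1))\lambda/\rho_1$, while each parabola leaves its chord at angle $(1+o(1))\lambda/(2\rho_2)$. So consecutive parabolas cross transversally, at a corner that turns the same way as $\beta$.

Fix a small $\lambda$, and prolong the parabolas slightly past the interior division points. We may assume that they lie in $S\cup\{a,b\}$ and have slopes below $\eta/2$ in absolute value over their chords. We may also assume that the two end chords are within angle $\eta$ of $\beta$.

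Apply Lemma 4(b) to each parabola with range $r'=(1-\eta)r$, for which the critical radius is $(1-\eta)^3\rho$. Start the first rail at $a$ and the last at $b$. For a small enough error, all slopes are at most $\eta$ in absolute value, and consecutive rails cross near the division points with the correct turn.

Cut the rails at these crossings, which discards the auxiliary starting points. The resulting path $\gamma$ turns one way, by less than $\pi$ in total, so it is convex. Its carriers have length at most $r'\sqrt{1+\eta^2}\le(1-\eta/2)r$.

It remains to locate the carrier endpoints. In the coordinates of the first rail, an endpoint $(x,y)$ lies on the graph or has $x\ge r'$. In either case $|y|\le3\eta x$, and near $a$ this cone lies in $S\cup\{a\}$. The same holds at $b$. Away from $a$ and $b$, the path stays a fixed distance from $\partial S$, and the endpoints are within $r$ of it. ∎

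**Theorem 7 (Verification inside the taut hull).** *For every finite $A$ and $\rho'<\rho$, whp every device in $H_{\rho'}(A)$ belongs to the core.*

*Proof.* Let $K=H_{\rho'}(A)$. If $K$ has no sides, then $K=A$ and there is nothing to prove. Otherwise, for each side $\alpha$ take $\gamma_\alpha$ from Lemma 6, and let $\eta$ be the smallest of the resulting constants. Let $C_\alpha$ be the closed region between $\alpha$ and $\gamma_\alpha$, and set
$$K^+=K\cup\bigcup_\alpha C_\alpha,\qquad W=X\cap K^+ .$$

By Lemma 3(b), every point of $K\setminus A$ is interior to $K^+$. Hence $\partial K^+\subseteq A\cup\bigcup\gamma_\alpha$. A carrier of $\gamma_\alpha$ lies on a supporting line of $\operatorname{conv}\gamma_\alpha$, so by Lemma 6 its endpoints lie in $C_\alpha$. They therefore belong to $W\cup A$.

We show that $W$ is admissible. If it is not, there are $v\in W$ and a unit vector $e$ with
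$$\langle u-v,e\rangle<0\quad\text{for every neighbor }u\in W\cup A\text{ of }v. \tag{1}$$
Since $nr^2\gg\log n$, the Fact gives a device $w$ with $|w-v|<\eta r/2$ and $\langle w-v,e\rangle>0$. By (1), $w\notin K^+$. Let $y\in\partial K^+$ be the last point of $K^+$ on the segment from $v$ to $w$.

Suppose $y\ne v$. Then $\langle y-v,e\rangle>0$, so by (1) $y$ is not an anchor. It therefore lies on a carrier. Both endpoints of this carrier are within $r$ of $v$, and one of them violates (1).

Suppose $y=v$. Then $v$ lies on some $\gamma_\alpha$ and is not one of its ends. The segment leaves $C_\alpha$ at $v$, so $w-v$ points into $\operatorname{conv}\gamma_\alpha$. The two directions of $\gamma_\alpha$ at $v$ point to carrier endpoints that are neighbors of $v$. By (1), both have negative inner product with $e$, so they are not opposite. Thus $w-v$ is a nonnegative combination of them, contradicting $\langle w-v,e\rangle>0$. ∎

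The area of $H_\rho(A)$ is nondecreasing in $\rho$. At each of its continuity points, Theorems 5 and 7 give
$$|\text{core}|/n\to\operatorname{area}H_\rho(A)\quad\text{in probability.}$$

## 4 Extension: coordinated delays

Admissibility protects against one liar at a time. Call a finite set $W\subset X$ *jointly admissible* if the identity is the only map $z:W\cup A\to\mathbb R^2$ that fixes $A$ and satisfies $|z(u)-z(v)|\le|u-v|$ for all neighbors $u,v\in W\cup A$. No other placement of these devices can then imitate the true one by delays.

This notion assumes that measurements cannot be forged or shortened. Stronger forms of collusion are subject to the impossibility results of [CGMO09, MEBKR25].

By Lemma 1, jointly admissible sets are admissible, so Theorem 5 applies to them. The converse holds up to a logarithm. We do not know whether the logarithm is needed.

**Theorem 8.** *Let $Q$ be a compact subset of the interior of $\operatorname{conv}A$. There is $C=C(A,Q)$ such that, if $n\to\infty$ and $nr^3\ge C\log n$, then whp some jointly admissible set contains $X\cap Q$.*

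*Proof.* We may assume that $r\le1$ and that $A$ consists of the $m$ vertices of $P=\operatorname{conv}A$. Implicit constants depend only on $A$ and $Q$.

For each edge $j$ of $P$, choose a large closed disc $D_j$, centered outside $P$, whose boundary passes through the ends of that edge. Make the *caps* $D_j\cap P$ thin circular segments that miss $Q$ and meet each other only at anchors. Let $h_j$ be the affine function equal to $|x|^2$ on $\partial D_j$, and put
$$\varphi(x)=\max\{|x|^2,h_1(x),\dots,h_m(x)\}.$$
On $P$, this function equals $h_j$ on cap $j$ and $|x|^2$ outside the caps.

Let $\psi$ be the largest convex function on $P$ that agrees with $\varphi$ at the nodes. Its domains of linearity subdivide $P$ into polygons. Let $W$ be the set of interior vertices, and call the interior edges *creases*. By strict convexity of $|x|^2$, the set $W$ contains every device of $P$ outside the caps.

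*Every crease is a link.* Suppose a crease $uv$ is longer than $r$. Let $h$ be the average of the two adjacent affine pieces of $\psi$. Almost surely no three nodes are collinear, so $h<\varphi$ at every node of $P$ other than $u,v$. Thus the convex set $E=\{x\in P:\varphi(x)\le h(x)\}$ contains the segment $uv$ and no other node. The caps cut $uv$ into at most $2m+1$ pieces, and one has length at least $\lambda=r/(2m+1)$.

- Suppose this piece lies outside the caps. Its midpoint $y$ has $h(y)-\varphi(y)\ge\lambda^2/4$. As the midpoint of such a segment in $P$, the point $y$ is at distance $\Omega(r)$ from the vertices. Being outside the caps, it is then at distance $\Omega(r)$ from $\partial P$. Since $\varphi$ is Lipschitz, we can move $y$ a distance $\Omega(r^2)$ perpendicular to $uv$, in a direction in which $h$ does not decrease, and remain in $E$. The new point spans with $u,v$ a triangle of area $\Omega(r^3)$.

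- Suppose the piece lies in cap $j$. We have $h\le h_j$ at both ends of edge $j$, strictly at one or both, because $uv$ is not that edge. So $\{h\ge h_j\}$ is a half-plane meeting the edge in at most an endpoint. Its intersection with $D_j$ is then a circular segment inside the cap, and hence inside $E$. This segment has diameter at least $\lambda$, so its area is $\Omega(r^3)$.

In both cases we have a convex set of area $\Omega(r^3)$ with no device in its interior. For large $C$, the Fact excludes this.

*The creases fix $W$.* Let $\omega_{uv}>0$ be the size of the jump of $\nabla\psi$ across the crease $uv$, divided by $|u-v|$. The jumps are perpendicular to the creases and sum to zero around each $u\in W$. Hence
$$\sum_v\omega_{uv}(v-u)=0\qquad(u\in W).\tag{2}$$
Let $z$ be a map as in the definition, and put $d(u)=z(u)-u$. By (2), and since $d$ vanishes on $A$, summing over creases gives
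$$0\ge\sum\omega_{uv}\big(|z(u)-z(v)|^2-|u-v|^2\big)=\sum\omega_{uv}|d(u)-d(v)|^2 .$$
So $d$ is constant on each component of the crease graph. An extreme point of a component cannot satisfy (2), so it is an anchor. Therefore $d=0$. ∎

## 5 Applications

### 5.1 Three anchors

**Proposition 9 (Discontinuous transition).** *Let $A$ be the vertex set of a unit equilateral triangle. If $t<\kappa$, whp the core is empty. If $t>\kappa$, whp the core contains at least a fraction $4-2\pi/\sqrt3-o(1)\approx0.372$ of the devices in the triangle.*

*Proof.* If $t>\kappa$, apply Theorem 7 with $\rho'=1$. By Section 2.3, $H_1(A)$ has area at least $a_3=\sqrt3-\pi/2$. The triangle has area $\sqrt3/4$.

If $t<\kappa$, then $\rho<1$. Sides of $H_\rho(A)$ lie in the triangle, so a cycle of sides would consist of all three inward arcs. Each leaves its chord at angle $\arcsin(1/(2\rho))>\pi/6$. The two arcs at a vertex would therefore cross on its bisector, contrary to Lemma 3(b). So there are no sides, and $H_\rho(A)=A$.

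By Theorem 5, whp the core lies within $1/4$ of $A$. For small $r$, the part near one anchor is admissible for that anchor alone. It lies in the convex hull of one point, so it is empty. ∎

### 5.2 The capacity of $m$ anchors

The quantity $nr^3=\Delta r/\pi$ is a length, so the following statement does not depend on units.

**Theorem 10 (Capacity).** *Fix $m\ge3$ and $M\ge m/\kappa$. The designer may place $m$ anchors anywhere in a given square of side $Mnr^3$, after seeing the devices. As $\Delta\to\infty$, the largest achievable core whp has size*
$$(1+o(1))\,\frac{a_m\,\Delta^3}{\pi^3\kappa^2}.$$
*A regular $m$-gon chosen without seeing the devices attains this.*

*Proof.* Take $nr^3$ as the unit of length. Then $t=1$, $r=\pi/\Delta\to0$, $\rho=1/\kappa$, and $n\rho^2=\Delta^3/(\pi^3\kappa^2)$. For the lower bound, apply Theorem 7 to the ring of Section 2.3 with radius $\rho'\uparrow\rho$.

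For the upper bound, we first show that $\operatorname{area}H_\rho(A)\le a_m\rho^2$ whenever $|A|\le m$. Consider a cycle of $k$ sides with half-angles $\theta_i\le\pi/2$, whose mean is $\theta$. By concavity of the sine, its chords have total length $p\le2k\rho\sin\theta$. By the isoperimetric inequality for $k$-gons, they enclose signed area at most $p^2\cot(\pi/k)/(4k)$.

Side $i$ removes a circular segment of area $\rho^2(\theta_i-\sin\theta_i\cos\theta_i)$, a convex function of $\theta_i$ on $[0,\pi/2]$. So the signed area of the cycle is at most
$$k\rho^2\Big(\sin^2\theta\,\cot\frac\pi k-\theta+\sin\theta\cos\theta\Big).$$
The bracket has derivative $2\sin^2\theta\,(\cot\theta\cot(\pi/k)-1)$. The expression is therefore largest at $\theta=\pi/2-\pi/k$, where it equals $a_k\rho^2$.

Now $a_k/k=\cot(\pi/k)+\pi/k-\pi/2$ is nonnegative and increasing for $k\ge2$. By Lemma 3 the cycles have at most $m$ sides in total. Summing over cycles gives the area bound.

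Finally, fix $\zeta>0$. For each $A$, choose a neighborhood of $H_\rho(A)$ of area less than $a_m\rho^2+\zeta$, and take the corresponding $\delta$ from Theorem 5. The nonempty sets of at most $m$ points in the square form a compact space, so finitely many of these $\delta$-balls cover it. Whp every achievable core lies in one of finitely many fixed regions, each containing at most $n(a_m\rho^2+\zeta)$ devices. ∎

For large $m$ we have $a_m\sim m^2/\pi$, so doubling the number of anchors roughly quadruples capacity. Consecutive anchors of the optimal ring are about $2\Delta/(\pi\kappa)$ radio ranges apart.

## A Proofs omitted from the main text

### A.1 Proof of Lemma 2

(a) If bracing fails at $z$, then near $z$ the set $K$ lies in a closed half-plane with $z$ on its boundary. So $z$ locally minimizes the distance to arbitrarily remote points, and $K$ is not $\rho$-taut. If $K$ is braced, every extreme point of $\operatorname{conv}K$ is an anchor.

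(b) Move $o$ slightly towards the local minimizer.

(c) Finite unions of $\rho$-taut sets are $\rho$-taut. So are Hausdorff limits, by (b), because a strict local minimizer on the limit set is a limit of local minimizers. By (a), the closure of the union of all $\rho$-taut sets is compact. It is a Hausdorff limit of finite unions, so it is $\rho$-taut.

(d) Two points of a component are joined by a polygonal path in it. It suffices to show that if the segments $pq$ and $qs$ lie in $B\setminus K$, then so does the triangle $pqs$. We may assume the triangle is nondegenerate.

Suppose $K$ meets the triangle. Among the common points farthest from the line $ps$, let $z$ be the first in the direction from $p$ to $s$. It is not on $pq$ or $qs$. So near $z$, the set $K\setminus\{z\}$ lies in the union of an open half-plane and an open ray from $z$ along its boundary. This union is convex and omits $z$, which contradicts bracing. ∎

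### A.2 Proof of Lemma 3

We use maximality in the following form.

**(E)** *Let $N$ be compact. Suppose that near each $z\in N\setminus K$, the set $N$ contains the complement of an open disc of radius $\rho$ with $z$ on its boundary. Then $N\subseteq K$.*

Indeed, $K\cup N$ is $\rho$-taut. At points of $K$ the condition is inherited. At any other point, a disc touching from outside must lie locally within a disc of radius $\rho$.

*Step 1: the boundary is circular.* Let $B$ be an open disc without anchors, and let $F$ be a component of $B\setminus K$. By Lemma 2(d), near a point of $\partial F\cap B$ the set $F$ is the region above a convex graph $g$, in suitable coordinates. Let $h$ be the convex arc of radius $\rho$ between two nearby points of this graph.

If $g<h$ somewhere, then $N=\{(x,y):g(x)\le y\le h(x)\}$ contradicts (E).

If $g>h$ somewhere, the same holds for an arc of slightly larger radius with the same ends. Raise this arc until it last touches $g$. The contact is at an interior point, which contradicts $\rho$-tautness. Hence $g=h$.

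*Step 2: the sides.* Call an open arc of radius $\rho$ *exposed* if it lies in $K$ and, near each of its points, its open disc misses $K$. Define the sides to be the closures of the maximal exposed arcs.

Suppose an exposed arc, with disc $D$ and distinct ends $p,q$, is longer than a semicircle. Let $D'$ be the other open disc of radius $\rho$ with $p,q$ on its boundary. Then $N=\bar D\setminus D'$ contradicts (E). So sides are at most semicircles.

If a side ended at a non-anchor, Step 1 applied to the component adjacent to its end would prolong it. So sides join anchors, and there are finitely many. This proves (a).

For (b), take a small disc $B$ about $x$ that meets only the sides through $x$, each in one arc crossing $B$. By Step 1, every component of $B\setminus K$ meets the open disc of one of these sides. It cannot cross that side, so it lies in that disc. The reverse inclusion holds because sides are exposed.

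*Step 3: the corners.* Let a side end at the anchor $a$. The sides containing $a$ divide a small disc about $a$ into open sectors. Each sector is either contained in $K$ or *empty*, meaning disjoint from $K$. Each arc at $a$ has an empty sector towards its disc. By (b), an empty sector lies towards the discs of both arcs that bound it.

An empty sector of angle less than $\pi$ is convex near $a$, and is excluded by (E) as in Step 1. If the angle is $\pi$, its two arcs lie on one circle and belong to a single side passing through $a$.

So sides end at $a$ only along an empty sector of angle greater than $\pi$, and there is at most one such sector. Hence exactly one oriented side starts at $a$ and exactly one ends there. The sides therefore number at most $|A|$ and form cycles. Up to finitely many points, they are the boundary of $K$, with $K$ on the left. Green's formula gives (c). ∎

### A.3 Proof of Lemma 4

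We first work with 1-rails on a Poisson process $\Pi$ of intensity 1. The *bend* of a rail is its last slope minus its first. Translations and vertical shears preserve rails, bends and the law of $\Pi$.

For $u\in[0,\frac12]$ and an integer $L\ge1$, consider rails on
$$\{(-u,0)\}\cup\big(\Pi\cap((0,L]\times\mathbb R)\big)$$
that start at $(-u,0)$ with nonnegative slope and end at a point of $\Pi$ with abscissa in $(L-\frac12,L]$. Call these *$(u,L)$-rails*, and let $T_u(L)$ be their least final slope.

A *greedy step* starts from a point with abscissa in $[\frac{j-1}2,\frac j2]$. It moves to the point of $\Pi$ over $(\frac j2,\frac{j+1}2]$ that requires the least nonnegative increase in slope. The increase exceeds $s$ with probability at most $e^{-s/8}$. Taking $2L$ greedy steps shows that $T_u(L)/L$ has second moment bounded uniformly in $u$ and $L$. The least final slope is attained, since rails of bounded slope use points in a bounded region. Define
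$$\kappa=\inf_{L\ge1}\ \frac1L\sup_u\mathbb E\,T_u(L).$$

*Step 1: following a parabola.* We claim that for $c>\kappa$ and $\varepsilon>0$, whp as $L\to\infty$ there is a $(u,L)$-rail with $|g'(x)-cx|\le\varepsilon L$ throughout. The probability bound is uniform in $u$.

Choose $L_1$ with $\sup_u\mathbb E\,T_u(L_1)\le cL_1$, and write $L=L_0+JL_1$ with $1\le L_0\le L_1$. Cross $(0,L_0]$ greedily, ending with slope $\sigma_0$. Then cross the $J$ blocks of width $L_1$ as follows.

Before block $j$, the rail ends at horizontal distance $u_j\le\frac12$ from the block, with slope $\sigma_{j-1}$. Let $\mu_j$ be the value of $u\mapsto\mathbb E\,T_u(L_1)$ at $u_j$. Translate the endpoint to $(-u_j,0)$, and shear so that the slope $\sigma_{j-1}+cL_1-\mu_j$ becomes zero. This slope is at least $\sigma_{j-1}$, so appending an optimal $(u_j,L_1)$-rail preserves convexity.

The block is independent of the past. Hence $\sigma_j-\sigma_0-jcL_1$ is a martingale whose increments have bounded variance. By Doob's inequality, its maximum absolute value is $o(L)$ whp. Slopes within block $j$ lie between $\sigma_{j-1}$ and $\sigma_j$, which proves the claim.

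Because the start is greedy, only the first carrier uses the starting point. Also, every carrier endpoint is on the graph or has abscissa greater than 1.

*Step 2: a law of large numbers.* Choose $u(L)$ with $\mathbb E\,T_{u(L)}(L)\ge\kappa L-1$, and put $Y_L=T_{u(L)}(L)/L$. Step 1 and the second moment bound give $\mathbb E(Y_L-\kappa)^+\to0$. Since $\mathbb E\,Y_L\ge\kappa-1/L$, also $\mathbb E(Y_L-\kappa)^-\to0$. So $Y_L\to\kappa$ in probability.

*Step 3: all starting positions at once.* Fix $\varepsilon\in(0,1)$ and $M$. We claim that whp every rail $g$ on $\Pi$ with domain $[0,L]$, $|g(0)|\le ML^2$ and $|g'(0+)|\le ML$ has bend at least $(\kappa-\varepsilon)L$.

Put $c=\kappa+1$ and $\delta=\varepsilon/(2c+6)$. By shear and translation invariance, and a union bound over a number of boxes independent of $L$, it suffices to treat rails with
$$g(0)\in[-2\delta^2L^2,-\delta^2L^2],\qquad g'(0+)\in[(c+2)\delta L,(c+3)\delta L].$$
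Suppose such a rail has bend less than $(\kappa-\varepsilon)L$. By Step 1, whp there is a $(u(L+2),L+2)$-rail $f$ with
$$f(\delta L)<c\delta^2L^2\le g(\delta L).$$
The slopes of $g$ are $O(L)$, so $g<0\le f$ on $[0,2]$. The graphs therefore first meet at some $x_0\in(2,\delta L)$, where $g$ overtakes $f$.

Follow $f$ up to $x_0$ and $g$ afterwards. This path is convex, and the carriers it takes from $g$ lie over $(0,L+1]$. Continue to the right endpoint of the last carrier, and take at most three greedy steps to obtain a $(u(L+2),L+2)$-rail. By the Fact, applied in $[0,L+2]\times[-L^3,L^3]$, these steps add $O(\log L)$ to the slope, simultaneously for all choices of $g$.

The final slope is at most $(\kappa-\varepsilon/2)L+O(\log L)$. By Step 2, whp no such rail exists.

*Step 4: $\kappa>0$.* Let $L=2k+1$, and suppose a $(u,L)$-rail $g$ has final slope at most $\varepsilon L$. Its bend is at most $6\varepsilon$ on at least half of the intervals $[2i,2i+2]$, $0\le i<k$. In each such interval, take a carrier above the midpoint. Its right endpoint is a point of $\Pi$ over that interval, within vertical distance $6\varepsilon$ of the graph.

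By Bronshtein's theorem [Bro76], the convex 1-Lipschitz functions $[0,1]\to[0,1]$ have an $\eta$-net in the supremum norm of size $\exp(C\eta^{-1/2})$, with $C$ absolute. Apply this to $s\mapsto g(2ks)/(\varepsilon L^2)$ with $\eta=L^{-2}$. It follows that $g$ is within $\varepsilon$ of one of $e^{CL}$ fixed functions on $[0,2k]$.

The points within vertical distance $7\varepsilon$ of a fixed function have area $28\varepsilon$ over each interval. Hence, for $\varepsilon<1/28$,
$$\Pr[T_u(L)\le\varepsilon L]\le e^{CL}\,2^k\,(28\varepsilon)^{k/2}.$$
For a small absolute $\varepsilon$ this tends to zero, and Step 2 gives $\kappa\ge\varepsilon$.

*Step 5: $\kappa\le3$.* Starting at the origin, repeatedly move to the point, at most 1 further to the right, that requires the least nonnegative increase in slope. The wedges searched have disjoint interiors, so the steps are independent and identically distributed. A wedge of opening $s$ has area $s/2$, so the slope increase has mean 2. The horizontal advance has density $2x$ on $[0,1]$, so it has mean $2/3$. The bend over $[1,L+1]$ is therefore $(3+o(1))L$. Step 3 gives $\kappa\le3$.

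*Step 6: rescaling.* The map $(x,y)\mapsto(x/r,\,nry)$ sends $X$ to a process of intensity 1 and $r$-rails to 1-rails. It multiplies heights by $t/r^2$ and slopes by $t/r$. A bend of $\kappa L$ over length $L=\ell/r$ thus corresponds to a bend of $\kappa\ell/t=\ell/\rho$ over length $\ell$.

Part (b) is Step 1 with $u=0$, followed by a shear. For part (a), apply Step 3 to the finitely many intervals whose ends lie on a fixed grid of mesh $\varepsilon\rho/4$ in $[-M,M]$, rounding their rescaled lengths down to integers. Monotonicity of $g'$ extends the bound to all $x<y$. ∎
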